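\documentclass[leqno,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\begin{document}

\title{Nonequivalence of Approximate and Exact Null-Controllability in $L^1$
for Markov Switch Systems: A Brjuno Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\footnotesize\textbf{Abstract}}
\end{center}

{\footnotesize We consider linear systems switched by a finite Markov chain,
with continuous trajectories, a constant control matrix and no bound on the
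number of jumps. In Goreac's example separating approximate from exact
null-controllability, there are modes from which even approximate
null-controllability fails. We show that such modes are unavoidable when controls
and errors are measured in $L^p$, $1<p<\infty$, but not when $p=1$. First, we
attach a three-mode system to two nonexpansive affine maps and a cyclic vector,
and characterize its controllability in $L^1$ by the growth of an orbit. Second,
we obtain a system with rational coefficients which, in $L^1$, is approximately
controllable from every mode and exactly null-controllable from none. Finally, we
give a one-parameter family in dimension $15$ which, in $L^1$, is approximately
controllable if and only if the parameter is irrational, and exactly
null-controllable if and only if it is a Brjuno number. In this family the cost
of fast null controls can be finite and exceed any prescribed rate. No finite
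algebraic test decides either property in $L^1$.}

\begin{center}
{\footnotesize\textbf{R\'esum\'e}}
\end{center}

{\footnotesize Nous consid\'erons des syst\`emes lin\'eaires commut\'es par une
cha\^{\i}ne de Markov finie, \`a trajectoires continues, \`a matrice de
contr\^ole constante et sans borne sur le nombre de sauts. Dans $L^p$,
$1<p<\infty$, la z\'ero-contr\^olabilit\'e approch\'ee depuis tout mode
entra\^{\i}ne la z\'ero-contr\^olabilit\'e exacte. Nous montrons que cela est
faux dans $L^1$. Pour une famille explicite \`a un param\`etre, la premi\`ere
propri\'et\'e y \'equivaut \`a l'irrationalit\'e du param\`etre et la seconde \`a
la condition de Brjuno.}

\section{Introduction}

A Markov switch system is a controlled linear differential equation whose
coefficients are selected by an uncontrolled Markov chain, called the mode.
Without switching, steering every state close to zero and steering it exactly to
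zero are the same property. Kalman's condition decides it, and the cost of a null
control in time $T$ grows at most like a power of $1/T$ (\cite{Seidman}). We ask
how far apart the two properties can be in the presence of switching.

The available results concern the mean square. Approximate (null-)controllability
of switch systems is studied through invariant subspaces in \cite{GM} and
\cite{GGR}. For a bounded number of jumps, Goreac \cite{G} characterizes exact
null-controllability by a Riccati equation and shows that it does not follow from
approximate null-controllability, or even from approximate controllability. In
the opposite direction, L\"u and Wang \cite[Theorems 3 and 4]{LW} have recently
proved that the three properties coincide for Brownian systems with constant
coefficients. There, a finite subspace recursion decides them and the cost is
polynomial in $1/T$.

The counterexample in \cite[Section 3.3]{G} has three modes, continuous
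trajectories and a constant control matrix. Its first jump leads to modes from
which the system is not even approximately null-controllable. One may therefore
ask whether the gap survives when approximate controllability holds from
\emph{every} mode. For this class of systems, with no bound on the number of
jumps, the answer is negative in $L^p$ for all $1<p<\infty$ (Proposition
\ref{PropLp}). This leaves $p=1$, where the cost is the expected total amount of
control. It is also the exponent advocated for point processes in \cite{CFJ}, on
which the method of \cite{G} rests.

Our aim is to show that at $p=1$ the gap survives and can be arithmetic. We
construct three-mode systems of the same class, with a symmetric chain and modes
that differ only by a permutation of coordinates. They can also be written as
Poisson-driven systems with constant coefficients. Theorem \ref{ThMain}
determines their controllability properties in $L^1$ and has the following
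consequences, all in $L^1$.
\begin{itemize}
\item A system with rational coefficients is approximately controllable from
every mode in every time, but is never exactly null-controllable. Related systems
are exactly null-controllable with a cost whose logarithm has order $1/T$
(Example \ref{ExLog}).
\item A family indexed by $\alpha\in\R$ is approximately controllable if and only
if $\alpha$ is irrational. It is exactly null-controllable if and only if, in
addition, the denominators of the convergents of $\alpha$ satisfy Brjuno's
condition $\sum_k q_k^{-1}\log q_{k+1}<\infty$ (cf. \cite{Brjuno}). The
small-time cost can then be arbitrarily large (Theorem \ref{ThBrjuno}).
\item Neither property admits a finite algebraic criterion (Corollary
\ref{CorNoTest}).
\end{itemize}
These examples need both the exponent $1$ and an unbounded number of jumps
(Remark \ref{RemScope}). We have not tried to minimize their dimension.

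The proof reduces controllability to the growth of products of two matrices with
joint spectral radius one. Such products may grow slowly or irregularly, as shown
by Protasov and Jungers \cite{PJ}, Morris \cite{Morris} and Varney and Morris
\cite{VM}. Our arithmetic example uses a variant of Morris's pair, which consists
of a rotation and a second nonexpansive affine map of the plane. The passage from
approximate to exact controls is the time iteration of Lebeau and Robbiano
\cite{LR}. To our knowledge, the reduction, the series criterion and the Brjuno
threshold are new.

Section \ref{Sec2} contains the model, the controllability notions and the
construction. The criterion is proved in Section \ref{Sec31} and applied in
Sections \ref{Sec32} and \ref{Sec33}. Section \ref{Sec34} treats the exponents
$p>1$.

\section{Model and Preliminaries\label{Sec2}}

\subsection{The Model}

Let $\Gamma$ be a Markov chain on a finite set $E$, which jumps from $\gamma$ to
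$\theta\neq\gamma$ at rate $\lambda(\gamma)Q(\gamma,\theta)$. We do not stop the
chain after a fixed number of jumps. Its completed natural filtration is
$(\mathcal{F}_t)$. Given $A(\gamma)\in\R^{N\times N}$ and $B\in\R^{N\times d}$,
we consider
\begin{equation}
dX^{x,u}_t=\left[A(\Gamma_t)X^{x,u}_t+Bu_t\right]dt,\qquad X^{x,u}_0=x\in\R^N.
\label{Sys}
\end{equation}
This is the equation of \cite{G} with $C=0$ and constant $B$. We denote Euclidean
norms and the associated operator norms by $|\cdot|$. The letter $c$ stands for
positive constants depending only on the data defining the system. Constants
$c_T$ may also depend on $T$, and are bounded for $T\leq1$. On every path,
\begin{equation}
\sup_{t\leq T}|X^{x,u}_t|\leq c_T\Big(|x|+\int_0^T|u_t|\,dt\Big).
\label{Apriori}
\end{equation}

\subsection{Controllability in $L^p$}

For $1\leq p<\infty$, let $\mathcal{U}^p$ be the space of progressively
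measurable controls with $\E\int_0^T|u_t|^pdt<\infty$. We write $\|u\|_T$ for the
pathwise essential supremum of $|u_t|$ over $[0,T]$.

\begin{definition}
Fix $T>0$ and an initial mode. The system (\ref{Sys}) is called
\newline(i) approximately controllable in $L^p$ if, for each $x$, the set
$\{X_T^{x,u}:u\in\mathcal{U}^p\}$ is dense in $L^p(\mathcal{F}_T;\R^N)$;
\newline(ii) approximately null-controllable in $L^p$ if, for each $x$, the
closure of this set contains $0$;
\newline(iii) exactly null-controllable in $L^p$ if, for each $x$, the set itself
contains $0$.
\end{definition}

The notions of \cite{G} correspond to $p=2$. For $p=1$, the cost of null
controls is
\[
\K(T):=\sup_{|x|\leq1}\ \inf\Big\{\E\int_0^T|u_t|\,dt:\ u\in\mathcal{U}^1,\
X^{x,u}_T=0\text{ a.s.}\Big\}\in[0,\infty].
\]

\subsection{Technical Preliminaries}

\textbf{The data} of our construction are a norm $\|\cdot\|$ on $\R^\nu$, two
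affine maps $f_i(v)=L_iv+b_i$, $i=1,2$, which are nonexpansive for this norm, and
a vector $\ell\in\R^\nu$. For a word $\sigma=(i_1,\dots,i_k)$ of length
$|\sigma|=k\geq0$, write $f_{i_k}\circ\dots\circ f_{i_1}(v)=L_\sigma v+b_\sigma$.
We assume that $\ell$ is cyclic, that is,
\begin{equation}
\text{the vectors }L_\sigma^*\ell\text{ span }\R^\nu.
\label{Cyclic}
\end{equation}
Words of length at most $\nu$ then suffice in (\ref{Cyclic}). On
$H:=\R^\nu\times\R$ we define
\[
F_i(v,h):=(L_iv+hb_i,\,h),\qquad D(v,h):=(0,\langle\ell,v\rangle).
\]
Then $D^2=0$, and $F_\sigma:=F_{i_k}\cdots F_{i_1}$ satisfies
$F_\sigma^*(v,h)=(L_\sigma^*v,\langle b_\sigma,v\rangle+h)$.

\medskip
\textbf{The growth function} of the orbit of the origin and its dyadic tails are
\[
g(n):=1+\max_{|\sigma|\leq n}\|b_\sigma\|,\qquad g_j:=g(2^j),\qquad
\Theta_J:=\sum_{j>J}\frac1{g_j}\in(0,\infty].
\]
The function $g$ is nondecreasing. It is subadditive because the maps are
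nonexpansive. Hence, for $n\geq1$, $k\geq0$ and every word $\sigma$,
\begin{equation}
\begin{gathered}
g(n)\leq ng(1),\qquad g(2n)\leq2g(n),\qquad g(k)\leq(1+k/n)\,g(n),\\
|L_\sigma|\leq c,\qquad|F_\sigma|\leq c\,g(|\sigma|).
\end{gathered}
\label{Growth}
\end{equation}

\medskip
\textbf{The switch system} has $E=\Z/3\Z$, and all six transitions have rate $1$.
A jump $\gamma\to\gamma+i$ is said to be of type $i\in\{1,2\}$. The two types
form independent Poisson processes of rate $1$. The state is
$X=(r^0,r^1,r^2,w^1,w^2)\in H^5$ and the control is $u=(u^1,u^2)\in H^2$. In mode
$\gamma$,
\begin{equation}
\left\{
\begin{array}{l}
\dot r^\gamma=(2I-D^*)r^\gamma-F_1^*r^{\gamma+1}-F_2^*r^{\gamma+2},\\[2pt]
\dot r^{\gamma+i}=w^i,\qquad\dot w^i=u^i,\qquad i=1,2.
\end{array}
\right.
\label{Our}
\end{equation}
This is of the form (\ref{Sys}), with $N=5(\nu+1)$.

\medskip
\textbf{The moving frame} is $\widehat X=(\xi,z,w)$, where
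$\xi_t:=r_t^{\Gamma_t}$ and $z^i_t:=r_t^{\Gamma_t+i}$. Between jumps,
\begin{equation}
\dot\xi=(2I-D^*)\xi-F_1^*z^1-F_2^*z^2,\qquad\dot z=w,\qquad\dot w=u.
\label{Frame}
\end{equation}
A jump of type $i$ permutes $(\xi,z^1,z^2)$ cyclically, so that $z^i$ becomes the
new $\xi$. Thus $\widehat X$ solves a Poisson-driven equation with constant
coefficients. Since $\widehat X_T$ is the image of $X_T$ under an
$\mathcal{F}_T$-measurable orthogonal map, the two descriptions have the same
controllability properties and the same cost. In particular, these do not depend
on the initial mode.

\section{An Orbit-Growth Approach to Controllability in $L^1$}

\subsection{A Series Criterion\label{Sec31}}

Our main result is the following.

\begin{theorem}
\label{ThMain}
Consider the system (\ref{Our}), built from nonexpansive affine maps $f_1,f_2$
and a vector $\ell$ satisfying (\ref{Cyclic}). Fix any $T>0$ and any initial
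mode.
\newline(i) Approximate controllability and approximate null-controllability in
$L^1$ are each equivalent to $g$ being unbounded.
\newline(ii) Exact null-controllability in $L^1$ is equivalent to
\begin{equation}
\sum_{j\geq0}\frac1{g(2^j)}<\infty.
\label{Series}
\end{equation}
If (\ref{Series}) holds, null controls can be chosen with $\E\|u\|_T<\infty$. If
it fails, no initial state with $\xi_0\neq0$ has a null control in
$\mathcal{U}^1$.
\newline(iii) There is a constant $c$ such that, for $0<T\leq1$ and every integer
$J\geq0$,
\begin{align*}
T\geq c\,\Theta_J&\quad\Longrightarrow\quad\K(T)\leq2^{12J},\\
cT<\Theta_J\log2-\frac1{g_J}&\quad\Longrightarrow\quad
\K(T)\geq\frac{2^J}{c\,g_J}-1.
\end{align*}
\end{theorem}

The mechanism is as follows. A pulse $z^i\approx a/\delta$ of duration $\delta$
removes the vector $F_i^*a$ from $\xi$. With probability about $\delta$, a jump
of type $i$ interrupts the pulse and places $a/\delta$ in $\xi$. In the mean, the
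two factors cancel, so that $F_i^*a$ has been exchanged for $a$ in an arbitrarily
short time. The first proposition chains these exchanges along a word. The second
shows that no control can do essentially better.

\begin{proposition}
\label{PropUpper}
There is a constant $c_1$ with the following property. For all $0<\tau\leq1$, all
integers $n\geq1$ and all $x\in H^5$, there is a control $u$, depending linearly
on $x$, such that
\[
\E\left[|X_\tau^{x,u}|+n^{-12}\|u\|_\tau\right]\leq\frac{c_1}{\tau g(n)}|x|.
\]
\end{proposition}

\begin{proof}
Put $\eta:=1/(\tau g(n))$. If $\eta\geq1$, we take $u=0$. Otherwise, set
$K:=n^2+n+\nu+2$ and $\delta:=\tau/K$. Since $\tau>1/g(n)\geq1/(ng(1))$,
\begin{equation}
n^{-3}/c\leq\delta\leq n^{-2}\leq c\eta,\qquad n^2\delta\geq\tau/c.
\label{Scales}
\end{equation}

\underline{Step 1.} We work in the moving frame. For $0\leq k\leq K$, let
\[
V_k(x):=\inf_u\E\left[|\widehat X^{x,u}_{k\delta}|+\delta^4\|u\|_{k\delta}\right],
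\qquad W_k(a):=V_k(a,0,0)\quad(a\in H).
\]
By linearity, $V_k$ is a seminorm, and $V_k(x)\leq c|x|$. For $k<K$ and every
bounded deterministic control $u$ on $[0,\delta]$,
\begin{equation}
V_{k+1}(x)\leq\delta^4\|u\|_\delta+\E\,V_k\big(\widehat X^{x,u}_\delta\big).
\label{DP}
\end{equation}
Indeed, partition $H^5$ into countably many Borel sets of diameter at most
$\varepsilon$. A control which is $\varepsilon$-optimal for $V_k$ at one point of
a set is $c\varepsilon$-optimal on the whole set. After time $\delta$, use the
control of the set containing $\widehat X_\delta$. The Markov property gives
(\ref{DP}) as $\varepsilon\to0$.

\underline{Step 2.} We claim that, for $\xi,a\in H$, $z\in H^2$ and $i=1,2$,
\begin{align}
V_k(\xi,z,0)&\leq W_k(\xi)+c\delta|z|,&&1\leq k\leq K,\label{Clean}\\
W_{k+1}(F_i^*a)&\leq W_k(a)+c\delta|a|,&&1\leq k<K,\label{Pulse}\\
W_{k+1}(e^{\delta D^*}a)&\leq W_k(a)+c\delta^2|a|,&&1\leq k<K.\label{Wait}
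\end{align}
Fix a smooth $\phi\geq0$ with compact support in $(0,1)$ and integral $1$, and
put $\phi_\delta(t):=\delta^{-1}\phi(t/\delta)$. In each case we prescribe a
deterministic $w$ with $w_0=w_\delta=0$ and apply (\ref{DP}) with $u=\dot w$.
Whatever the jumps, $|\xi_t|+|z_t|\leq c(|\xi_0|+|z_0|+\int_0^\delta|w_s|ds)$ on
$[0,\delta]$. There is no jump with probability $e^{-2\delta}$. The event of a
single jump, of a given type and at time $s$, has density $e^{-2\delta}ds$. Two
or more jumps have probability at most $2\delta^2$.

For (\ref{Clean}), start from $(0,z,0)$ and take $w=-\phi_\delta z$. Then
$\|u\|_\delta\leq c\delta^{-2}|z|$, and $|\xi_t|+|z_t|\leq c|z|$ on every path.
Without a jump, $z_\delta=0$ and $|\xi_\delta|\leq c\delta|z|$. A jump has
probability at most $2\delta$. Hence $V_k(0,z,0)\leq c\delta|z|$ for $k\geq1$,
and subadditivity gives (\ref{Clean}).

For (\ref{Pulse}), start from $(F_i^*a,0,0)$ and take $w^i=\phi_\delta'a$,
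$w^{3-i}=0$. Then $\delta^4\|u\|_\delta\leq c\delta|a|$, and
$|\xi_t|+|z_t|\leq c|a|/\delta$ on every path. The paths with at least two jumps
therefore contribute at most $c\delta|a|$. Before the first jump,
$z_t^i=\phi_\delta(t)a$ and $z_t^{3-i}=0$. Without a jump, $z_\delta=0$ and
\[
|\xi_\delta|=\Big|\int_0^\delta\big(e^{\delta(2I-D^*)}-e^{(\delta-t)(2I-D^*)}\big)
F_i^*a\,\phi_\delta(t)\,dt\Big|\leq c\delta|a|.
\]
After a single jump of type $j$ at time $s$, we have
$\xi_s=1_{j=i}\phi_\delta(s)a$, and $|\xi_\delta-\xi_s|\leq c|a|$ by
(\ref{Frame}). In this case (\ref{Clean}) gives
\[
V_k(\widehat X_\delta)\leq1_{j=i}\,\phi_\delta(s)W_k(a)+c|a|.
\]
Integrating against $e^{-2\delta}ds$ and summing over $j$, we get at most
$W_k(a)+c\delta|a|$. This proves (\ref{Pulse}).

For (\ref{Wait}), start from $(e^{\delta D^*}a,0,0)$ and take $w=0$. Then
$|\xi_t|+|z_t|\leq c|a|$. Without a jump,
$\widehat X_\delta=(e^{2\delta}a,0,0)$, which contributes exactly $W_k(a)$. After
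a single jump, $\xi$ restarts from $0$. Hence $|\xi_\delta|\leq c\delta|a|$ and,
by (\ref{Clean}), $V_k(\widehat X_\delta)\leq c\delta|a|$. These paths contribute
at most $c\delta^2|a|$, and so do those with at least two jumps.

\underline{Step 3.} Iterating (\ref{Pulse}) and using (\ref{Growth}), we obtain
\begin{equation}
W_k(F_\sigma^*a)\leq W_{k-|\sigma|}(a)+c\delta|\sigma|g(|\sigma|)\,|a|,
\qquad|\sigma|<k\leq K.
\label{Word}
\end{equation}
Let $\mathbf{e}:=(0,1)$ and $\bar\ell:=(\ell,0)$ in $H$. Choose $\sigma$ with
$|\sigma|\leq n$ and $\|b_\sigma\|=g(n)-1>0$, and put
$a:=(b_\sigma/|b_\sigma|,0)$. The vector $F_\sigma^*a-|b_\sigma|\mathbf{e}$ has
norm at most $c$, and $\delta ng(n)\leq c$. Thus (\ref{Word}) yields
$|b_\sigma|W_k(\mathbf{e})\leq c$ for $k>n$. As also $W_k(\mathbf{e})\leq c$,
\begin{equation}
W_k(\mathbf{e})\leq c/g(n),\qquad n<k\leq K.
\label{Smalle}
\end{equation}
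Next, $e^{tD^*}\mathbf{e}=\mathbf{e}+t\bar\ell$. Applying (\ref{Wait}) $n^2$
times gives, for $n^2+n<k\leq K$,
\[
n^2\delta\,W_k(\bar\ell)\leq W_k(\mathbf{e})+W_{k-n^2}(\mathbf{e})+cn^2\delta^2.
\]
By (\ref{Scales}) and (\ref{Smalle}), $W_k(\bar\ell)\leq c\eta$ for these $k$.
Then (\ref{Word}) gives $W_{K-1}(F_\sigma^*\bar\ell)\leq c\eta$ for all words
with $|\sigma|\leq\nu$. By (\ref{Cyclic}), these finitely many vectors and
$\mathbf{e}$ span $H$. Together with (\ref{Clean}), this shows that
\[
V_{K-1}(\xi,z,0)\leq c\eta\,(|\xi|+|z|).
\]
For a general $x=(\xi,z,w)$, the constant control $u=-w/\delta$ in (\ref{DP})
gives $V_K(x)\leq c\eta|x|$. Finally, $\delta^4\geq n^{-12}/c$. It remains to
choose $\eta$-optimal controls for the vectors of a basis and to extend this
choice linearly.
\end{proof}

\begin{proposition}
\label{PropLower}
There is a constant $c_2$ such that the following holds for all $T>0$,
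$x\in H^5$ and $u\in\mathcal{U}^1$.
\newline(i) If $g$ is bounded, then $|\xi_0|\leq c_T\,\E|X_T^{x,u}|$.
\newline(ii) If $X_T^{x,u}=0$ a.s. and the integer $J\geq0$ satisfies
$c_2T<\Theta_J\log2-1/g_J$, then
\[
|\xi_0|\leq c_T\,2^{-J}g_J\Big(|x|+\E\int_0^T|u_t|\,dt\Big).
\]
\end{proposition}

\begin{proof}
\underline{Step 1.} Let $n(\cdot)$ be a deterministic nondecreasing function from
$[0,T]$ to the positive integers. When $g$ is bounded, we also allow
$n\equiv\infty$, with $g(\infty):=\sup g$. Define an $H$-valued process $Y$ by
$Y_0=\xi_0$ and
\[
\dot Y=DY\ \text{ between jumps},\qquad
Y_t=e^{-1/n(t)}F_iY_{t-}\ \text{ at a jump of type }i.
\]
Let $\Psi(t,s)$ be the ordered product of the jump matrices over $(s,t]$. If it
has $k$ factors, then (\ref{Growth}) and the monotonicity of $n(\cdot)$ give
\[
|\Psi(t,s)|\leq c\,e^{-k/n(t)}g(k)\leq c\,g(n(t)).
\]
Since $Y_t=\Psi(t,0)\xi_0+\int_0^t\Psi(t,s)DY_s\,ds$, there is a constant $c_2$
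such that $|Y_t|\leq c_2g(n(t))\big(|\xi_0|+\int_0^t|Y_s|ds\big)$. Gronwall's
lemma yields the deterministic bound
\begin{equation}
|Y_t|\leq c_2\,g(n(t))\exp\Big(c_2\int_0^tg(n(s))\,ds\Big)|\xi_0|.
\label{YBound}
\end{equation}
Between jumps, $\langle Y,\xi\rangle$ has derivative
$2\langle Y,\xi\rangle-\sum_i\langle F_iY,z^i\rangle$. At a jump of type $i$, its
increment is
$e^{-1/n(t)}\langle F_iY_{t-},z^i_{t-}\rangle-\langle Y_{t-},\xi_{t-}\rangle$.
These quantities are integrable by (\ref{Apriori}) and (\ref{YBound}). The
compensation formula gives
\begin{equation}
|\xi_0|^2=\E\langle Y_T,\xi_T\rangle+\E\int_0^T\big(1-e^{-1/n(t)}\big)
\sum_{i=1}^2\langle F_iY_t,z^i_t\rangle\,dt.
\label{Duality}
\end{equation}
The choice $n\equiv\infty$ proves (i).

\underline{Step 2.} By (\ref{Growth}), the sequence $\beta_j:=\log(2^j/g_j)$ is
nondecreasing. Starting at time $0$, lay out consecutive intervals of lengths
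\[
s_j:=\frac{\beta_j-\beta_{j-1}}{c_2\,g_j}\geq0,\qquad j=J+1,J+2,\dots,
\]
and let $n(t):=2^j$ on the interval of index $j$. The inequality $\log y\leq y-1$
gives $g_j^{-1}\log(g_j/g_{j-1})\leq1/g_{j-1}-1/g_j$. Hence
\[
c_2\sum_{j>J}s_j\geq\Theta_J\log2-\frac1{g_J}>c_2T,
\]
so that finitely many intervals cover $[0,T]$. On the interval of index $j$,
(\ref{YBound}) gives
\[
\frac{|Y_t|}{n(t)}\leq c_2\,2^{-j}g_j\,e^{\beta_j-\beta_J}|\xi_0|
=c_2\,2^{-J}g_J\,|\xi_0|.
\]
Assertion (ii) follows from (\ref{Duality}), the bound $1-e^{-1/n}\leq1/n$ and
(\ref{Apriori}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
By linearity and the Markov property, the controls of Proposition \ref{PropUpper}
can be started at any deterministic time from an integrable random state known at
that time.

\underline{Step 1.} If $g$ is bounded, Proposition \ref{PropLower}(i) excludes
approximate null-controllability. Suppose that $g$ is unbounded, and let
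$\zeta\in L^1(\mathcal{F}_T;\R^N)$. Almost surely there is no jump at $T$, so
$\zeta_\tau:=\E[\zeta|\mathcal{F}_{T-\tau}]$ tends to $\zeta$ in $L^1$ as
$\tau\to0$. Take $u=0$ until $T-\tau$, and then the control of Proposition
\ref{PropUpper} for the state $X_{T-\tau}-\zeta_\tau$. The uncontrolled solution
issued from $\zeta_\tau$ moves by at most $c\tau|\zeta_\tau|$ in time $\tau$. By
linearity,
\[
\E|X_T-\zeta|\leq\frac{c_1}{\tau g(n)}\E|X_{T-\tau}-\zeta_\tau|
+c\tau\,\E|\zeta|+\E|\zeta_\tau-\zeta|.
\]
Choosing first $\tau$ small and then $n$ large proves (i).

\underline{Step 2.} Put $\tau_j:=2^{13}c_1/g_j$ and suppose that
$t_*:=\sum_{j>J}\tau_j=2^{13}c_1\Theta_J$ is at most $\min(T,1)$. Under
(\ref{Series}), this holds for large $J$. Apply Proposition \ref{PropUpper}
successively with $(\tau,n)=(\tau_j,2^j)$, $j=J+1,J+2,\dots$, and take $u=0$
after $t_*$. At the end of stage $j$, we have $\E|X|\leq2^{-13(j-J)}|x|$.
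Moreover,
\[
\E\|u\|_T\leq\sum_{j>J}2^{12j}\,2^{-13(j-J)}|x|=2^{12J}|x|.
\]
In particular, $X$ is almost surely continuous at $t_*$. Fatou's lemma gives
$X_{t_*}=0$, and hence $X_T=0$. This proves the sufficiency in (ii) and the first
implication in (iii).

\underline{Step 3.} If (\ref{Series}) fails, then $\Theta_J=\infty$ and
Proposition \ref{PropLower}(ii) applies for every $J$. The nonincreasing sequence
$2^{-J}g_J$ tends to $0$, since a positive limit would imply (\ref{Series}). A
null control can therefore exist only if $\xi_0=0$. The second implication in
(iii) is Proposition \ref{PropLower}(ii) for an initial state with
$|x|=|\xi_0|=1$.
\end{proof}

\subsection{First Application: Nonequivalence From Every Initial
Mode\label{Sec32}}

By Theorem \ref{ThMain}, the two properties are separated by any orbit that grows
logarithmically. Such an orbit exists with rational data.

\begin{example}
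\label{ExLog}\upshape
Fix an integer $m\geq1$ and let $\nu=m+2$. For $v=(a,y_0,\dots,y_m)$ and
$s\in\R$, set $P(s):=(s,s,0,\dots,0,-1)\in\R^\nu$ and
\begin{gather*}
f_1(v):=\Big(a,\frac{y_0+y_1}2,\dots,\frac{y_{m-1}+y_m}2,\frac{y_m}2\Big),\\
f_2(v):=P(a-y_0),\qquad\langle\ell,v\rangle:=a-y_0.
\end{gather*}

\noindent\textbf{a) The standing assumptions.}
We have $\langle\ell,L_1^kv\rangle=a-2^{-k}\sum_{i=0}^m\binom kiy_i$. This
vanishes for all $k\geq0$ only if $v=0$, which proves (\ref{Cyclic}). It also
shows that $f_2\circ f_1^k$ maps $P(s)$ to $P(s')$, where
\begin{equation}
s'=(1-2^{-k})\,s+2^{-k}\binom km.
\label{StepLog}
\end{equation}
The powers of $L_1$ are bounded and $L_2L_1^kL_2=(1-2^{-k})L_2$. Thus the
matrices $L_\sigma$ are uniformly bounded, and both maps are nonexpansive for the
norm $\|v\|:=\sup_\sigma|L_\sigma v|$.

\smallskip\noindent\textbf{b) Growth of the orbit.}
Note that $f_1(0)=0$ and $f_2(0)=P(0)$. Let $n\geq2$. A nonzero $b_\sigma$ with
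$|\sigma|\leq n$ is the image of some $P(s)$ under a power of $L_1$, where
$s\geq0$ is obtained from $0$ by at most $n$ steps (\ref{StepLog}). Put
$\kappa:=2\log_2n$. A step with $k\leq\kappa$ does not increase
$\max(s,\kappa^m)$. A step with $k>\kappa$ increases it by at most
$2^{-k}k^m\leq c2^{-k/2}\leq c/n$. Hence $s\leq\kappa^m+c$.

Conversely, repeat $2^k$ times the step with a fixed $k\geq2$. This uses
$1+(k+1)2^k\leq4^k$ letters and gives $s\geq(1-e^{-1})\binom km$. It follows that
$g(n)\asymp(\log n)^m$ for $n\geq2$, where $\asymp$ means that the ratio stays
between two positive constants.

\smallskip\noindent\textbf{c) The case $m=1$.}
The function $g$ is unbounded and (\ref{Series}) fails. We obtain a system on
$\R^{20}$ with rational coefficients which, \emph{for every initial mode and
every $T>0$, is approximately controllable in $L^1$ and is not exactly
null-controllable in $L^1$.}

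\smallskip\noindent\textbf{d) The case $m\geq2$.}
Now $\Theta_J\asymp J^{1-m}$ and $1/g_J\asymp J^{-m}$. The system is exactly
null-controllable in $L^1$. In Theorem \ref{ThMain}(iii), take $J$ to be the
integer part of a large, respectively small, multiple of $T^{-1/(m-1)}$. This
gives
\[
\log\K(T)\asymp T^{-1/(m-1)}\qquad\text{as }T\to0.
\]
\end{example}

\begin{remark}\upshape
In this example, the largest norm of a product of at most $n$ of the rational
matrices $F_1,F_2$ has order $(\log n)^m$. The existence of unbounded products
growing more slowly than every power is the weak form of
\cite[Open Question 1]{PJ}.
\end{remark}

\subsection{Second Application: Irrational vs. Brjuno Parameters\label{Sec33}}

Let $\nu=2$, with the Euclidean norm, and let $\alpha\in\R$. We take for $f_1$
the clockwise rotation of angle $\pi\alpha$ about the origin, and we set
\[
f_2(v_1,v_2):=(v_1,1),\qquad\ell:=(1,1).
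\]
Both maps are nonexpansive, and (\ref{Cyclic}) holds because $L_2^*\ell=(1,0)$.
We denote by $\Sigma_\alpha$ the resulting system (\ref{Our}) on $\R^{15}$. For
irrational $\alpha$, let $p_k/q_k$ be the convergents of its continued fraction.
Recall that $|\alpha-p_k/q_k|<1/(q_kq_{k+1})$ and that $q_k$ grows at least
geometrically.

\begin{theorem}
\label{ThBrjuno}
For every initial mode, the following assertions hold.
\newline(i) For every $T>0$, the system $\Sigma_\alpha$ is approximately
(null-)controllable in $L^1$ if and only if $\alpha$ is irrational.
\newline(ii) For every $T>0$, it is exactly null-controllable in $L^1$ if and
only if $\alpha$ is a Brjuno number, that is, an irrational number with
\[
\sum_k\frac{\log q_{k+1}}{q_k}<\infty.
\]
(iii) For every nonincreasing $\Lambda:(0,1]\to(0,\infty)$, there is a Brjuno
number $\alpha$ such that $\Lambda(T)\leq\K(T)<\infty$ for all sufficiently small
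$T$.
\end{theorem}

\begin{proof}
Every nonzero point of the orbit of $0$ is obtained by rotating a point $(s,1)$.
Here $s$ is reached from $0$ by steps
\begin{equation}
s\longmapsto s\cos t+\sin t,\qquad t=m\pi\alpha,\quad m\geq0,
\label{StepRot}
\end{equation}
and such a step uses $m+1$ letters.

\underline{Step 1.} Suppose that $\alpha$ is rational, with denominator $q$. The
distance $t'$ from $t$ to $\pi\Z$ is either $0$ or at least $\pi/q$. In the
second case,
\[
\frac{|\sin t|}{1-|\cos t|}=\cot\frac{t'}2\leq\frac{2q}\pi\leq q.
\]
In both cases, (\ref{StepRot}) preserves $[-q,q]$. The orbit therefore stays in
the disc of radius $q+1$, and $g$ is bounded. (Boundedness alone also follows
from the result of \cite{ADW} on projections onto finitely many hyperplanes.)

\underline{Step 2.} Suppose that $\alpha$ is irrational. We show that
\begin{equation}
g(q_{k+1})\leq10q_k\ \text{ for all }k,\qquad
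g(q_k^4)\geq q_k/c\ \text{ for large }k.
\label{TwoSided}
\end{equation}
Follow the same word with the parameters $\alpha$ and $p_k/q_k$. By Step 1 and
nonexpansiveness, each letter increases the distance between the two points by at
most $\pi(q_k+1)|\alpha-p_k/q_k|\leq2\pi/q_{k+1}$. Thus
$g(q_{k+1})\leq q_k+2+2\pi\leq10q_k$.

For the second bound, choose $1\leq m'\leq q_k$ with $m'p_k\equiv2$ modulo $q_k$.
For $m=2m'$, the angle in (\ref{StepRot}) is congruent modulo $2\pi$ to some
$t\in(2\pi/q_k,6\pi/q_k)$. For large $k$, we have $t<\pi/2$ and hence
$0<\cos t\leq e^{-t^2/2}$. Repeating this step $q_k^2$ times leads from $0$ to
\[
s=\big(1-(\cos t)^{q_k^2}\big)\cot\frac t2\geq q_k/c.
\]
The number of letters is at most $1+q_k^2(2q_k+1)\leq q_k^4$. This proves
(\ref{TwoSided}). In particular $g$ is unbounded, and (i) follows from Theorem
\ref{ThMain}.

\underline{Step 3.} For large $k$, the indices $j$ with $q_k^4\leq2^j<q_{k+1}^4$
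contribute at most $c\,q_k^{-1}\log q_{k+1}$ to the series (\ref{Series}).
Brjuno's condition therefore implies (\ref{Series}). Conversely,
\begin{equation}
\sum_{j:\ q_k<2^j\leq q_{k+1}}\frac1{g_j}\geq
\frac{\log_2(q_{k+1}/q_k)-1}{10q_k},
\label{Block}
\end{equation}
and $\sum_k(1+\log q_k)/q_k$ always converges. Hence (\ref{Series}) implies
Brjuno's condition. This proves (ii).

\underline{Step 4.} Choose a strictly increasing sequence of integers
$k(n)\geq\Lambda(1/(n+1))$, $n\geq1$. Let $\varepsilon_k:=(k+1)^{-2}$, increased
by $n^{-1/2}-(n+1)^{-1/2}$ when $k=k(n)+1$. This sequence is summable, and its
tails $\rho_k:=\sum_{i>k}\varepsilon_i$ satisfy
\[
\rho_k\geq\frac1{k+2},\qquad\rho_{k(n)}\geq n^{-1/2}.
\]
Define $\alpha\in(0,1)$ recursively by its partial quotients
$a_{k+1}:=\lceil2^{\varepsilon_kq_k+k+1}\rceil$, $k\geq0$. Then
\[
\varepsilon_kq_k+k+1\leq\log_2(q_{k+1}/q_k)\leq\varepsilon_kq_k+k+2,
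\]
so $\alpha$ is a Brjuno number. Put $J_k:=\lfloor\log_2q_{k+1}\rfloor$. By
(\ref{TwoSided}) and (\ref{Block}),
\[
\frac{2^{J_k}}{g_{J_k}}\geq\frac{q_{k+1}}{20q_k}\geq\frac{2^k}{10},\qquad
\Theta_{J_k}\geq\frac{\rho_k}{10}.
\]
For large $k$, we have $\varepsilon_kq_k\geq\sqrt{q_k}$ and thus
$2^{J_k}\geq q_k^4$. It follows that $1/g_{J_k}\leq c/q_k=o(\rho_k)$. By Theorem
\ref{ThMain}(iii), $\K(T)\geq2^k/c-1$ whenever $k$ is large and $T\leq\rho_k/c$.
If $n$ is large and $1/(n+1)\leq T\leq1/n$, this applies with $k=k(n)$ and gives
$\K(T)\geq k(n)\geq\Lambda(T)$.
\end{proof}

\begin{corollary}
\label{CorNoTest}
Fix $N=15$, $d=6$ and the three-mode chain above. The set of coefficients
$(A(0),A(1),A(2),B)$ for which (\ref{Sys}) is exactly null-controllable in $L^1$
is not semialgebraic. The same holds for approximate controllability and for
approximate null-controllability in $L^1$.
\end{corollary}

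\begin{proof}
The coefficients of $\Sigma_\alpha$ are affine functions of
$(\cos\pi\alpha,\sin\pi\alpha)$. A semialgebraic subset of the circle is a finite
union of points and arcs. By Theorem \ref{ThBrjuno}, each property fails on a
dense set (rational $\alpha$) and holds on a dense set (quadratic irrational
$\alpha$).
\end{proof}

This excludes finite rank conditions. By the Tarski--Seidenberg theorem, it also
excludes criteria that ask for the existence of finitely many invariant
subspaces.

\subsection{The Exponent $p=1$ vs. Higher Exponents\label{Sec34}}

We finally check that the exponent in Example \ref{ExLog} cannot be raised. The
statement is a counterpart for (\ref{Sys}) of the implication proved in \cite{LW}
for Brownian noise and $p=2$. Its proof combines the invariance condition of
\cite{GM} and \cite{GGR} with fast controls in the spirit of \cite{Willems}.

\begin{proposition}
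\label{PropLp}
Let $1<p<\infty$ and consider any system (\ref{Sys}). Suppose that, from every
initial mode, it is approximately null-controllable in $L^p$ in some time. Then
it is exactly null-controllable in $L^p$ from every mode and in every time.
\end{proposition}

\begin{proof}
\underline{Step 1.} Let $S_\gamma$ be the set of states $x$ for which there is
$K\geq1$ such that, for every $0<\varepsilon\leq1$ and the initial mode $\gamma$,
some control on $[0,\varepsilon]$ satisfies
\begin{equation}
\|X^{x,u}_\varepsilon\|_{L^p}\leq K\varepsilon,\qquad
\|u\|_{L^p(\Omega\times(0,\varepsilon))}\leq K\varepsilon^{-K}.
\label{Fast}
\end{equation}
This is a linear subspace. It contains $\operatorname{Im}B$, as the control
$u=-v/\varepsilon$ for $x=Bv$ shows. Write $\gamma\to\theta$ when
$\lambda(\gamma)Q(\gamma,\theta)>0$. We claim that
\begin{equation}
A(\gamma)\Big(S_\gamma\cap\bigcap_{\gamma\to\theta}S_\theta\Big)\subset S_\gamma.
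\label{Inv}
\end{equation}
Let $x$ belong to the intersection, and let $0<\delta\leq1/2$. Start in mode
$\gamma$ from $x_\delta:=e^{-\delta A(\gamma)}x$. Use $u=0$ until the time $\tau$
which is the minimum of $\delta$ and the first jump time. The difference
$X_\tau-x$ is $O(\delta)$, and it vanishes outside an event of probability
$O(\delta)$. Since $x\in S_{\Gamma_\tau}$, we may continue with the control
(\ref{Fast}) for $x$ and $\varepsilon=\delta^2$, and then with $u=0$. The strong
Markov property gives $\|X_{2\delta}\|_{L^p}=O(\delta^{1+1/p})$.

Starting from $x$ itself, (\ref{Fast}) gives an error $O(\delta^2)$ at time
$2\delta$. Subtract the two controls and divide by $\delta$. Since
$(x-x_\delta)/\delta=A(\gamma)x+O(\delta)$, the resulting control steers
$A(\gamma)x$ to within $O(\delta^{1/p})$ of zero at time $2\delta$. Its norm is
polynomially bounded in $1/\delta$. Taking $2\delta=\varepsilon^p$ and extending
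the control by zero proves (\ref{Inv}).

\underline{Step 2.} The spaces $\mathcal{V}_\gamma:=S_\gamma^\perp$ lie in
$\ker B^*$ and, by (\ref{Inv}), satisfy
$A^*(\gamma)\mathcal{V}_\gamma\subset\mathcal{V}_\gamma+\sum_{\gamma\to\theta}\mathcal{V}_\theta$.
We can therefore choose linear maps
$G_\gamma:\mathcal{V}_\gamma\to\mathcal{V}_\gamma$ and
$R_{\gamma\theta}:\mathcal{V}_\gamma\to\mathcal{V}_\theta$ such that
\[
G_\gamma y+A^*(\gamma)y+\sum_{\gamma\to\theta}\lambda(\gamma)Q(\gamma,\theta)
(R_{\gamma\theta}y-y)=0,\qquad y\in\mathcal{V}_\gamma.
\]
Let $Y$ start from $y\in\mathcal{V}_{\Gamma_0}$, solve $\dot Y=G_{\Gamma}Y$
between jumps, and be multiplied by $R_{\gamma\theta}$ at each jump from $\gamma$
to $\theta$. Then $\langle Y,X\rangle$ is a local martingale. The number of jumps
in $[0,T]$ has all exponential moments, so $\sup_{t\leq T}|Y_t|$ has all moments.
Since $p>1$, H\"older's inequality shows that $\langle Y,X\rangle$ is a
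martingale for $u\in\mathcal{U}^p$, and that
\[
|\langle y,x\rangle|\leq\|Y_T\|_{L^{p/(p-1)}}\,\|X_T^{x,u}\|_{L^p}.
\]
The hypothesis forces $y=0$. Thus $S_\gamma=\R^N$ for every $\gamma$.

\underline{Step 3.} Using a basis, we obtain (\ref{Fast}) with controls linear in
$x$, both right-hand sides multiplied by $|x|$, and one $K$ for all modes. Apply
these controls on consecutive intervals of lengths
$\varepsilon_j:=2^{-j}\min(T,1)$, $j\geq1$. After $j$ stages, the $L^p$ norm of
the state is at most $K^j2^{-j(j+1)/2}|x|$. The factors $K\varepsilon_j^{-K}$
grow only geometrically, so the norms of the controls are summable. Their
concatenation, extended by zero, is a null control in $\mathcal{U}^p$.
\end{proof}

\begin{remark}
\label{RemScope}\upshape
(i) No system (\ref{Our}) is approximately null-controllable in $L^p$ for $p>1$.
Indeed, for $n\equiv\infty$, the supremum of the process $|Y|$ of Proposition
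\ref{PropLower} has all moments, whether or not $g$ is bounded. Hence
(\ref{Duality}) gives $\E\langle Y_T,\xi_T\rangle=|\xi_0|^2$ for every
$u\in\mathcal{U}^p$.

(ii) Nevertheless, every mode of (\ref{Our}) satisfies Kalman's condition. By
(\ref{Frame}), an eigenvector of $A^*(\gamma)$ in $\ker B^*$ must have the form
$(y,0,0)$ in the moving frame, with $F_1y=F_2y=Dy=0$. For $y=(v,h)$, this means
$h=0$, $L_1v=L_2v=0$ and $\langle\ell,v\rangle=0$, so $y=0$ by (\ref{Cyclic}). In
view of (i), a mode-by-mode Kalman test, such as the one for continuous switching
in \cite[Section 4.2]{GM}, does not apply to these systems.

(iii) Suppose that the chain is frozen in its current mode after $M$ jumps.
Divide $[0,T]$ into $M+1$ equal intervals, and on each of them apply the
deterministic null control for the mode and state at its left endpoint. Almost
surely one interval contains no jump, so the state reaches zero with a bounded
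control. Every such truncation of (\ref{Our}) is thus exactly null-controllable
in every $L^p$. The obstructions in Theorem \ref{ThMain} cannot be seen under a
fixed bound on the number of jumps.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ADW} R. Aharoni, P. Duchet and B. Wajnryb. Successive projections on
hyperplanes. \emph{J. Math. Anal. Appl.}, 103:134--138, 1984.

\bibitem{Brjuno} A. D. Brjuno. Analytical form of differential equations.
\emph{Trans. Moscow Math. Soc.}, 25:131--288, 1971.

\bibitem{CFJ} F. Confortola, M. Fuhrman and J. Jacod. Backward stochastic
differential equation driven by a marked point process: an elementary approach
with an application to optimal control. \emph{Ann. Appl. Probab.},
26(3):1743--1773, 2016.

\bibitem{G} D. Goreac. Nonequivalence of controllability properties for piecewise
linear Markov switch processes. arXiv:1610.01892, 2016.

\bibitem{GGR} D. Goreac, C. Grosu and E. Rotenstein. Approximate and approximate
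null-controllability of a class of piecewise linear Markov switch systems.
arXiv:1602.00920, 2016.

\bibitem{GM} D. Goreac and M. Martinez. Algebraic invariance conditions in the
study of approximate (null-)controllability of Markov switch processes.
arXiv:1507.00554, 2015.

\bibitem{LR} G. Lebeau and L. Robbiano. Contr\^ole exact de l'\'equation de la
chaleur. \emph{Comm. Partial Differential Equations}, 20:335--356, 1995.

\bibitem{LW} Q. L\"u and Y. Wang. A unified Kalman-type classification of
controllability for linear stochastic systems. arXiv:2610.14975, 2026.

\bibitem{Morris} I. D. Morris. Marginally unstable discrete-time linear switched
systems with highly irregular trajectory growth. arXiv:2111.10225, 2021.

\bibitem{PJ} V. Yu. Protasov and R. M. Jungers. Resonance and marginal
instability of switching systems. arXiv:1411.0497, 2014.

\bibitem{Seidman} T. I. Seidman. How violent are fast controls? \emph{Math.
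Control Signals Systems}, 1:89--95, 1988.

\bibitem{VM} J. Varney and I. D. Morris. On marginal growth rates of matrix
products. arXiv:2209.00449, 2022.

\bibitem{Willems} J. C. Willems. Almost invariant subspaces: an approach to high
gain feedback design. Part I. \emph{IEEE Trans. Automat. Control}, 26:235--252,
1981.

\end{thebibliography}

\end{document}
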